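# HOW MUCH OVERLAP CAN FEATURE DETERMINATION TOLERATE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that every pattern in a given set is the union of at most $s$ features, and that each feature is the intersection of the patterns containing it. Suppose also that the features have at least $w$ points each and share at most $t$ points pairwise. We ask how large $w/t$ must be for only one set of features to fit this description. The critical ratio is exactly $s^2$. If every $d$ features occur together in some pattern ($1\le d\le s$), it is

$$\Theta\big(s^2/d+s\log(s-d+1)\big).$$

For $2s/\log_2 s\le d\le s/2$ it is asymptotic to $s\log_2 s$. For fixed $s$, such features can be found in polynomial time when $w/t>4s^2/d+s$. When $s>3\max(d,3)$, the problem is NP-hard at a ratio of order $s^2/d$.

## I INTRODUCTION

### A. FEATURES AND THEIR OVERLAP

Block, Nilsson, and Duda [1] proposed training the first layer of a learning machine by searching for *features*, images whose unions reproduce the given patterns. Finding a smallest set of features is NP-hard [2]. Their sequential algorithm, however, recovers $K$ features under two conditions. Each feature must be *normalized*, that is, equal to the intersection of the patterns containing it. Their *threshold condition* must also hold, and it requires

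$$w/t>\tfrac12(K-1)(K+2),\tag{1}$$

where $w$ is the least size of a feature and $t$ is the greatest overlap of two features.

Later work permits a smaller ratio. If $w/t>K-1$, every feature has a point of its own, and the algorithm of Balcan, Blum, and Vempala [3] applies. Under a weaker assumption they obtain logarithmic approximations for patterns with few features. Uniqueness of Boolean factorizations is studied in [4]. Lin and Xu [5] characterize it without assuming such private points, provided that every union of features is observed.

Related conditions arise when features are combined linearly. Arora, Ge, and Moitra [6, Lemma 2.3] use a worst-case overlap estimate that is quadratic in the sparsity, and improve on it by means of random signs. The singleton intersection property of Garfinkle and Hillar [7] resembles normalization. Awasthi and Vijayaraghavan [8] obtain identifiability when every three features occur together sufficiently often. These identifiability results rely on random or generic coefficients, which have no counterpart in a union of sets.

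### B. AN AMBIGUOUS SET OF PATTERNS

The opening example of [1] has six bars of five cells each, with two bars to a pattern. Its ratio is 5, whereas (1) asks for more than 20. We shall see that, with two features to a pattern, any ratio above 4 suffices.

The ratio 4 does not suffice. Take as a retina the sixteen binary $2\times2$ matrices, and form eight patterns by fixing one entry. Each pattern is the union of two images obtained by fixing a whole row. These images are normalized, have four points each, and overlap in at most one point. Exactly the same is true of the images obtained by fixing a whole column. No algorithm can tell which set of features was used.

### C. STATEMENT OF THE PROBLEM

One might blame this ambiguity on the small variety of the patterns. We therefore ask what ratio is needed when a pattern has at most $s$ features and every $d$ features have been seen together.

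For comparison, $w/t>s$ suffices to *detect* which of a known set of features make up a pattern [9]. We shall show that a ratio of this order guarantees the *determination* of the features only when $s-d$ is bounded. Our bounds do not involve the number of features or the size of the retina.

## II MATHEMATICAL FORMULATION

### A. ADMISSIBLE SETS OF FEATURES

An *image* is a subset of a finite retina. Let $\mathcal P$ be a nonempty collection of nonempty images, called patterns. An image is *closed* if it is the intersection of one or more patterns. Fix integers $s\ge2$ and $w,t\ge1$. A collection $\mathcal F$ of images is *admissible* if:

1. every pattern is the union of at most $s$ members of $\mathcal F$;
2. every member is closed;
3. every member has at least $w$ points, and distinct members share at most $t$ points.

The second condition is the normalization of [1]. The number of members is not required to be minimal.

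We call $\mathcal F$ *$d$-mixed* if any $d$ or fewer of its members lie together in some pattern. Every admissible set is 1-mixed. Throughout, $1\le d\le s$, logarithms are to base two, and

$$m=s-d+1.$$

### B. THE CRITICAL RATIO

Let $\rho(s,d)$ be the supremum of $w/t$ over all cases in which a pattern set has a $d$-mixed admissible set and also a different admissible set, for the same $s,w,t$.

**Theorem 1.** *For $s\ge2$ and $1\le d\le s$,*

$$\rho(s,d)\ \ge\ \max\Big\{s\lfloor s/d\rfloor,\ \frac s2\log m,\ s+1\Big\},\tag{2}$$

$$\rho(s,d)\ \le\ \max\Big\{\frac{2s^2}{d}+s,\ \ s\log m+4s\Big\}.\tag{3}$$

*Thus $\rho(s,d)=\Theta(s^2/d+s\log m)$, with absolute constants. Moreover:*

*(a) $\rho(s,1)=s^2$.*

*(b) If $s-1$ is a prime power, then $s^2-s+1\le\rho(s,2)\le s^2$.*

*(c) If $2s/\log s\le d\le s/2$, then $\rho(s,d)=s\log s+O(s\log\log s)$.*

The lower bounds are proved in Section III. In each example there, both sets of features are $d$-mixed and have the same number of members. The upper bound $s^2$ is proved in Section IV-A, and (3) in Appendix A.

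**Theorem 2.** *Fix $s\ge2$ and $1\le d\le s$.*

*(a) There is a polynomial-time algorithm that, given $\mathcal P,w,t$ with $w/t>4s^2/d+s$, finds a $d$-mixed admissible set whenever one exists.*

*(b) Put $e=\max(d,3)$ and suppose $s>3e$. Let $t=1$ and*

$$w=s\big(\lfloor (s-1)/e\rfloor-1\big)\ \ge\ s^2/(2e).$$

*It is NP-hard to distinguish pattern sets having a $d$-mixed admissible set from those having no admissible set.*

Theorem 2 is proved in Appendix B.

### C. CANDIDATES

Call an image $X$ a *candidate* if it is closed, has at least $w$ points, and shares at most $st$ points with each pattern that does not contain it. We shall use three facts.

**(F1)** Every member of an admissible set is a candidate. Indeed, a pattern not containing it is a union of at most $s$ other members.

**(F2)** A candidate not contained in a closed image $C$ meets $C$ in at most $st$ points, since some pattern containing $C$ fails to contain it. In particular, distinct candidates share at most $st$ points.

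**(F3)** If $w>st$, a pattern contains at most $s$ members of an admissible set, since $s$ members cannot cover another.

## III EXAMPLES

### A. ROWS AND COLUMNS

Let $2\le b\le c\le s$. The *grid* is the set of matrices

$$\begin{pmatrix}x_{11}&x_{12}\\x_{21}&x_{22}\end{pmatrix},\qquad x_{11},x_{22}\in[s],\quad x_{12}\in[b],\quad x_{21}\in[c],$$

where $[n]=\{1,\dots,n\}$. A *row feature* is obtained by fixing one row, and a *column feature* by fixing one column. Each has at least $bs$ points. Two features of the same kind share at most one point.

A *slice* is obtained by fixing one entry. It can be partitioned into features of either kind:

| Entry fixed | Number of row features | Number of column features |
|---|---|---|
| $x_{11}$ | $b$ | $c$ |
| $x_{22}$ | $c$ | $b$ |
| $x_{12}$ or $x_{21}$ | $s$ | $s$ |

Call slices of the first two types *diagonal*. Every feature is the intersection of two slices, one of them diagonal.

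For $d\le s/2$, take $b=c=\lfloor s/d\rfloor$. Let the patterns be all slices and all unions of at most $d$ diagonal slices. The row features and the column features are then two $d$-mixed admissible sets, with $t=1$ and $w=s\lfloor s/d\rfloor$. In particular, $\rho(s,1)\ge s^2$.

### B. THE TWO SIDES OF A CUBE

The logarithm has a different origin. The two sets of features now have many members in common, and these conceal the difference between the others.

Choose $D\ge2$ with $2^{D-1}\le m$, and put

$$r=s-2^{D-2},\qquad w=rD,\qquad t=1.$$

Place $r$ points, numbered $1,\dots,r$, on each edge of the cube $\{0,1\}^D$. Let $E$ be the set of all these points. For a vertex $u$, let $V_u$ consist of the $rD$ points on the edges at $u$.

For $j\in[D]$ and $i\in[r]$, define an *auxiliary feature* $H_{j,i}$. It consists of the $i$th point of every edge in direction $j$, together with $w$ new points of its own.

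Let $\mathcal F$ consist of the auxiliary features and the $V_u$ with $u$ of even parity. Define $\mathcal G$ likewise with odd parity. Features $V_u$ of the same parity are disjoint, the auxiliary features are disjoint, and $|V_u\cap H_{j,i}|=1$. The patterns are:

1. for $j\in[D]$ and $\beta\in\{0,1\}$, the image
$$P_{j,\beta}=\bigcup_{u:\,u_j=\beta}V_u\ \cup\ \bigcup_{i=1}^rH_{j,i};$$
2. every union of between one and $d$ auxiliary features;
3. the union of $E$ with any $d-1$ or fewer auxiliary features.

An edge within the face $u_j=\beta$ has one end of each parity in that face. The edges leaving the face are covered by the $H_{j,i}$. Hence $P_{j,\beta}$ is the union of $2^{D-2}+r=s$ members of either set. Patterns of the second type need at most $d$ members. Those of the third type need at most $2^{D-1}+d-1\le s$.

Each auxiliary feature is itself a pattern. Also $V_u=\bigcap_jP_{j,u_j}$. To see this, note that no new point survives the intersection, since $D\ge2$. An edge survives precisely when all its fixed coordinates agree with $u$.

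Thus both sets are admissible, and the last two types of pattern make them $d$-mixed. We have shown that

$$\rho(s,d)\ge(s-2^{D-2})D.\tag{4}$$

For $m\ge2$, the choice $D=\lfloor\log m\rfloor+1$ gives the second term of (2). For $d\le s/2$ and large $s$, the choice $D=\lfloor\log(s/\log s)\rfloor+1$ gives $s\log s-O(s\log\log s)$. Together with (3), this proves Theorem 1(c).

### C. THE COMPLETE GRAPH

Take as retina the edges of the complete graph on $s+2$ vertices, and as patterns the complements of single edges. Each pattern is the union of the $s$ stars avoiding the omitted edge. Every proper subset of the retina is closed, and any $s$ stars miss an edge. The stars therefore form an $s$-mixed admissible set with $w=s+1$ and $t=1$.

Every permutation of the retina preserves the pattern set. Exchanging the edges $12$ and $34$ turns the star at vertex 1 into an image containing a triangle, and so gives a second set of features.

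This proves the last term of (2), and also the first term when $d>s/2$.

### D. TWO MINIMAL SETS OF FEATURES

A quadratic ratio remains necessary even if we insist on the fewest possible features. Let $q=s-1$ be a prime power. Take as retina the lines of the projective space $PG(3,q)$. For each line $\ell$, let the pattern $P_\ell$ consist of the lines meeting $\ell$, including $\ell$ itself.

The *star* of a point $p$ is the set of the $q^2+q+1=s^2-s+1$ lines through $p$. Two stars share one line $\ell$, and both lie in $P_\ell$. Each $P_\ell$ is the union of $s$ stars. The star of $p$ is closed, since a line avoiding $p$ is skew to some line through $p$.

Hence the stars form a 2-mixed admissible set with $t=1$. By duality, so do the sets of lines in a plane. This gives the lower bound in Theorem 1(b).

Both sets are minimal among all sets of features, admissible or not. Say that a feature $B$ *covers* an ordered pair $(\ell,\ell')$ of distinct meeting lines if $\ell'\in B\subseteq P_\ell$. All such pairs must be covered. The stars partition them into classes of size

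$$T=(q^2+q+1)(q^2+q),$$

so it suffices to show that no image $B$ covers more than $T$ pairs.

Put $A=\{\ell:B\subseteq P_\ell\}$. The Klein correspondence [11] identifies lines with the singular points of a nondegenerate quadratic form on $\mathbb F_q^6$. Two lines meet exactly when their points are orthogonal. Thus $A$ and $B$ span orthogonal subspaces, and the smaller has dimension at most three.

- *Dimension one.* A line meets $q(q+1)^2$ others, and this bounds the number of pairs.
- *Dimension two.* Two skew lines give at most $2(q+1)^2$ pairs. A subset of a pencil gives at most $(q+1)(2q^2+q)$.
- *Dimension three.* Either the subspaces coincide and are totally singular, giving at most $T$ pairs, or each has at most $2q+1$ singular points, giving at most $(2q+1)^2$.

Each bound is at most $T$ for $q\ge2$.

## IV ALGORITHMS

### A. A SEQUENTIAL ALGORITHM

Suppose that $w>s^2t$ and that $\mathcal F$ is admissible. We modify the sequential algorithm of [1] so that it ignores the points of features already found.

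If every pattern is a union of found features, stop. By (F3) and $w>st$, no feature remains to be found.

Otherwise choose a pattern $P$ that is not such a union. Let it contain $h$ found features, with union $R$. Set $A=P$, and present the patterns $Q$ in turn. Replace $A$ by $A\cap Q$ whenever

$$|(A\cap Q)\setminus R|>(s-h)st.\tag{5}$$

Condition (5) holds exactly when $A\cap Q$ contains a feature not yet found. If it contains one, the left side is at least $w-ht>(s-h)st$. If it contains none, then by (F2) it meets each unfound feature of $P$ in at most $st$ points. There are at most $s-h$ of these features, and they cover $P\setminus R$.

Consequently the final $A$ contains an unfound feature $F$. Every pattern containing $F$ passed the test, so $A=F$.

The procedure thus finds $\mathcal F$ in polynomial time, with an exponent independent of $s$. Since it uses only $\mathcal P$, $s$, and $t$, the admissible set is unique. Hence $\rho(s,d)\le s^2$, which completes Theorem 1(a) and (b).

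### B. AN ALGORITHM FOR MIXED FEATURES

Now let $s$ be fixed and $w/t>4s^2/d+s$. To *trim* an image $A$, replace it by $A\cap Q$ as long as some pattern $Q$ satisfies $0<|A\setminus Q|<w-st$.

**Step 1.** For every sequence of between one and $2s$ patterns, start with the whole retina and intersect with the patterns in order, trimming after each. Let $\mathcal C$ be the set of results that are candidates.

**Step 2.** Find numbers $y_X\in[0,1]$, for $X\in\mathcal C$, such that

$$\sum_{X\subseteq P}y_X\le s\quad(P\in\mathcal P),\qquad \sum_{X:\,p\in X\subseteq P}y_X\ge1\quad(p\in P\in\mathcal P),\tag{6}$$

$$y_X+y_Y\le1\quad(X\ne Y,\ |X\cap Y|>t).\tag{7}$$

Put $\mathcal A=\{X:y_X>1/2\}$. Constraints like (6) are used for approximation in [3].

**Step 3.** For each pattern $P_0$, take the members of $\mathcal A$ not contained in $P_0$, and adjoin at most $s$ members of $\mathcal C$ in every possible way. Return a resulting collection that is admissible and $d$-mixed.

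All three steps take polynomial time for fixed $s$. Appendix B shows that they succeed whenever a $d$-mixed admissible set exists.

## V CONCLUDING COMMENTS

For noiseless patterns with at most $s$ normalized features, the threshold condition can be replaced by $w/t>s^2$, and by no smaller bound depending only on $s$. Seeing every $d$ features together reduces the requirement by a factor of order $d$, until $d$ is about $s/\log s$. From there to $d=s/2$, further mixing does not change its order.

Two questions remain. When $d\to\infty$ and $d=o(s/\log s)$, our bounds place the coefficient of $s^2/d$ between 1 and 2 but do not determine it. Also, we do not know whether the exponent of the running time in Theorem 2(a) can be made independent of $s$.

## APPENDIX A

## PROOF OF THE UPPER BOUND

### Part 1. Two Lemmas

The first lemma selects $d$ features so that no other candidate can cover much of them, however large $d$ is.

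**Lemma 1.** *Let $\mathcal F$ be admissible and $d$-mixed. Let $\mathcal B\subseteq\mathcal F$ be a subcollection whose union lies in no pattern. Then there are $F_1,\dots,F_d\in\mathcal B$, a pattern containing them, and disjoint sets $D_i\subseteq F_i$ with $|D_i|\ge w-st$, such that every candidate $X$ satisfies*

$$\sum_{i:\,F_i\ne X}|X\cap D_i|\le2st.\tag{A-1}$$

*Proof.* Put $C_0=\emptyset$. For $i=1,\dots,d$, choose $F_i\in\mathcal B$ not contained in $C_{i-1}$, and let $C_i$ be the intersection of the patterns containing $F_1,\dots,F_i$. Such patterns exist because $\mathcal F$ is $d$-mixed. Each choice of $F_i$ is possible because $C_{i-1}$ lies in a pattern.

The $C_i$ increase, so the sets $D_i=F_i\setminus C_{i-1}$ are disjoint. By (F1) and (F2), each has at least $w-st$ points.

If $X\not\subseteq C_d$, the sum in (A-1) is at most $|X\cap C_d|\le st$. Otherwise let $j$ be least with $X\subseteq C_j$. The terms with $i<j$ total at most $|X\cap C_{j-1}|\le st$. The term $i=j$, if present, is at most $st$ by (F2). The terms with $i>j$ vanish. Q.E.D.

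The second lemma is a weighted form of an argument of Graham [10] for graphs whose subgraphs all have matching cuts. A *cut* is a division of the vertices into two classes.

**Lemma 2.** *Let a graph on $v\ge1$ vertices have nonnegative edge weights. Suppose that every two vertices are separated by a cut in which the crossing edges at each vertex have total weight at most $\gamma$. Then the total weight of the graph is at most $\frac12\gamma v\log v$.*

*Proof.* We use induction, the case $v=1$ being trivial. Take one of the cuts, with classes of sizes $1\le a\le b$. The hypothesis holds within each class, and the crossing weight is at most $\gamma a$. The total is therefore at most

$$\tfrac12\gamma\,(a\log a+b\log b+2a)\le\tfrac12\gamma v\log v.$$

The last inequality says that the binary entropy of $a/v$ is at least $2a/v$. This follows from concavity on $[0,1/2]$. Q.E.D.

### Part 2. Confining the Disagreement

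Let $\mathcal F\ne\mathcal G$ be admissible, let $\mathcal F$ be $d$-mixed, and suppose that

$$w/t>2s^2/d+s.\tag{A-2}$$

In particular, $w>3st$. To prove (3), we must show that $w/t\le s\log m+4s$.

We refer to $\mathcal F$ and $\mathcal G$ as the two *sides*. A feature is *common* if it belongs to both sides, and *disputed* if it belongs to only one. By (F3) and the overlap bound:

> (∗) The common features contained in any one pattern cover at most $st$ points of a disputed feature.

A disputed feature lies in a pattern, and that pattern is a union of features of the other side. By (∗), at least $w-st$ points of the feature therefore lie in disputed features of the other side. In particular, both sides have disputed features.

Suppose that no pattern contains all the disputed members of $\mathcal F$, and apply Lemma 1 to them. The resulting pattern is a union of at most $s$ members of $\mathcal G$, none equal to an $F_i$. These members cover the $D_i$, so

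$$d(w-st)\le s\cdot2st,$$

contrary to (A-2).

Thus some pattern contains all the disputed members of $\mathcal F$. Each disputed member of $\mathcal G$ has more than $st$ points in that pattern, and so also lies in it. By (F3), **each side has at most $s$ disputed features**.

Next, there are at least $d-1$ common features. Otherwise $|\mathcal F|<2s$. Since $w>2st$, a disputed $F\in\mathcal F$ then has a point $p$ belonging to no other member of $\mathcal F$. Every pattern containing $p$ contains $F$. Some $G\in\mathcal G$ contains $p$, and since $G$ is closed it contains $F$. By (F2), $G=F$, a contradiction.

Since $\mathcal F$ is $d$-mixed, we may now fix a pattern $P$ containing $d-1$ common features and at least one disputed feature. By (F3), $P$ contains at most $m$ disputed features of each side.

### Part 3. The Graph of Disputed Features

Let $X_1,\dots,X_n$ be the disputed features of one side contained in $P$, and $Y_1,\dots,Y_{n'}$ those of the other. Name the sides so that $n'\le n$. Then $1\le n\le m$.

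Call a point *simple* if it belongs to exactly one disputed feature of each side. Here all disputed features count, whether or not they lie in $P$. Form a bipartite graph on the $X_i$ and $Y_j$, giving the edge $X_iY_j$ a weight equal to the number of simple points in $X_i\cap Y_j$. Let $W$ be the total weight.

*A lower bound for $W$.* From each $X_i$ delete the points of common features contained in $P$. Delete also the points of the other disputed features of its side. Each deletion removes at most $st$ points. The remaining sets are disjoint, have total size at least $n(w-2st)$, and lie in $\bigcup_jY_j$.

Now delete the points that any $Y_j$ shares with another disputed feature of its side. This removes at most $n'st$ points in all. Every surviving point is simple, so

$$W\ge n(w-3st).\tag{A-3}$$

*An upper bound for $W$.* Each pattern $Q$ defines a cut, according to whether a feature is contained in $Q$. The vertices are distinct closed images, so any two are separated by such a cut. Consider the crossing edges at a vertex $Z$ of either side.

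Case (a): $Z\not\subseteq Q$. These edges count distinct points of $Z\cap Q$. Their weight is at most $st$ by (F1).

Case (b): $Z\subseteq Q$. Let $p$ be counted on a crossing edge $ZZ'$, so that $Z'\not\subseteq Q$. Since $p\in Q$, some feature on the side of $Z'$ contains $p$ and lies in $Q$. This feature is not $Z'$. As $p$ is simple, it must be common. By (∗), there are at most $st$ such points $p$.

Lemma 2 applies with $\gamma=st$ and $v\le2n$, giving

$$W\le st\,n\log(2n).\tag{A-4}$$

From (A-3) and (A-4),

$$w/t\le4s+s\log n\le4s+s\log m.$$

This proves (3) and completes Theorem 1.

## APPENDIX B

## PROOF OF THEOREM 2

### Part 1. Correctness of the Algorithm

Let $\mathcal F$ be admissible and $d$-mixed, with $w/t>4s^2/d+s$.

We first show that each $F\in\mathcal F$ appears in Step 1. Trimming an image that contains $F$ preserves $F$, because a pattern not containing $F$ misses at least $w-st$ of its points.

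Begin the sequence with a pattern $Q_1\supseteq F$. For each other feature of $Q_1$, continue with a pattern that contains $F$ but not that feature. Such a pattern exists because $F$ is closed. After these at most $s$ steps, (F2) shows that the current image $A$ satisfies

$$|A\setminus F|\le(s-1)st<s(w-st).$$

While $A\ne F$, continue with a pattern containing $F$ but not $A$. Since $A$ has been trimmed, each such step removes at least $w-st$ points. Fewer than $s$ further steps therefore produce $F$.

Thus $\mathcal F\subseteq\mathcal C$, and the indicator function of $\mathcal F$ satisfies (6) and (7). Let $y$ be any solution, and put $\mathcal B=\mathcal F\setminus\mathcal A$.

Suppose that the union of $\mathcal B$ lies in no pattern. Take the pattern $P$ and the sets $D_i\subseteq F_i$ from Lemma 1. Since $y_{F_i}\le1/2$, each point of $D_i$ receives weight at least $1/2$ in (6) from candidates other than $F_i$. Hence

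$$\tfrac12d(w-st)\le\sum_{X\subseteq P}y_X\sum_{i:\,F_i\ne X}|X\cap D_i|\le2s^2t,$$

contrary to the assumed ratio. So some pattern $P_0$ contains every member of $\mathcal B$.

Now let $X\in\mathcal A\setminus\mathcal F$. It lies in a pattern, so it is covered by at most $s$ members of $\mathcal F$. By (7), those in $\mathcal A$ cover at most $st$ of its points. The others lie in $P_0$. Thus $|X\cap P_0|\ge w-st>st$, and $X\subseteq P_0$.

It follows that $\mathcal A$ and $\mathcal F$ have the same members not contained in $P_0$. At most $s$ members of $\mathcal F$ lie in $P_0$, so $\mathcal F$ is among the collections tried in Step 3. This proves (a).

### Part 2. The Reduction

We reduce from 3-satisfiability with three distinct variables in each clause. Put

$$c=\lfloor(s-1)/e\rfloor\ge3,\qquad b=c-1,\qquad w=bs,\qquad t=1.$$

Then $ec<s$, and $b\ge(c+1)/2\ge s/(2e)$.

For each variable $v$, take a separate copy of the grid of Section III-A. Represent the literal $v$ by the slice $x_{11}=1$, and its negation by the slice $x_{22}=1$. Add $s-3c+1$ disjoint *fillers*, each consisting of $w$ new points. The patterns are:

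1. all slices;
2. all unions of between one and $e$ images, each a diagonal slice or a filler;
3. for each clause, the union of its three literal slices and all the fillers.

For fixed $s$ this construction takes polynomial time.

*Case (a): the formula is satisfiable.* Take the fillers, the row features of the true variables, and the column features of the false variables. The slice of a true literal uses $c-1$ features, and that of a false literal uses $c$. A clause pattern therefore uses at most

$$(3c-1)+(s-3c+1)=s$$

features. The other conditions of admissibility hold as in Section III-A. The patterns of the second type make this set $e$-mixed, and hence $d$-mixed.

*Case (b): an admissible set $\mathcal G$ exists.* Let $X\in\mathcal G$ lie in the slice $x_{11}=1$ of some grid. A pattern that meets this slice without containing it does one of three things there: it fixes $x_{12}$, fixes $x_{21}$, or restricts $x_{22}$ to at most $e$ values. Since $X$ is closed, it is defined by conditions of these kinds. Three possibilities are excluded:

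- If $x_{22}$ is restricted, then $|X|\le bce<w$.
- If both $x_{12}$ and $x_{21}$ are fixed, then $|X|\le s<w$.
- If $X$ is the whole slice, the pattern $x_{12}=1$ meets it in $cs>s$ points without containing it, contrary to (F1).

Hence $X$ is a row feature or a column feature. A row feature and a column feature in this slice share $s>1$ points, so $\mathcal G$ partitions the slice into features of one kind. The same argument applies to the slice $x_{22}=1$.

Call a literal *true* if $\mathcal G$ divides its slice into $b$ features. A literal and its negation cannot both be true. If they were, $\mathcal G$ would contain the row feature $x_{11}=x_{12}=1$ and the column feature $x_{12}=x_{22}=1$, which share $c>1$ points.

Each filler is a pattern and so contains a member of $\mathcal G$. The pattern of a clause with no true literal would therefore contain at least $3c+(s-3c+1)=s+1$ members, contrary to (F3). Thus the true literals extend to a satisfying assignment. This proves (b).
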